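# The price of fusing running maxima in unstructured sequential testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal may be present in an arbitrary subset $\mathcal A$ of $K$ independent sensors. The sequential test of Fellouris and Tartakovsky for this problem controls its false alarm probability $\alpha$ through one fact: no sensor reports more than the running maximum of its log-likelihood ratio. This guarantee needs no common clock. We ask how fast a test with such a guarantee can be. For fixed $K$, we show that the unavoidable loss of information is $\frac{|\mathcal A|-1}{2}\log|\log\alpha|+O(1)$, and we attain it for all subsets at once with $O(K)$ operations per step. For identical sensors, we find the first-order minimax delay with no restriction on the growth of $K$, attain it with one-bit messages, and characterize when it matches the centralized optimum. In the sparse Gaussian case this gives a detection boundary strictly above that of Ingster, Donoho and Jin.

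## I. Introduction

### A. Problem formulation

There are $K$ independent sensors. Sensor $k$ takes i.i.d. observations $X^k_1,X^k_2,\dots$, with density $f_1^k$ if it is affected by a signal and $f_0^k$ otherwise. We write $\mathsf P_0$ for the law when no sensor is affected, and $\mathsf P_1^{\mathcal A}$ when the affected subset is $\mathcal A\neq\emptyset$. Set
$$Y^k_t:=\log\frac{f_1^k(X_t^k)}{f_0^k(X_t^k)},\qquad Z_t^k:=\sum_{n=1}^tY_n^k,\qquad M_t^k:=\max_{0\le n\le t}Z_n^k .$$
We assume that both Kullback–Leibler numbers of each sensor are positive and finite, and that $Y_1^k$ has finite variance under $f_1^k$. Its mean under $f_1^k$ is denoted by $I_1^k$, and $I_1^{\mathcal A}:=\sum_{k\in\mathcal A}I_1^k$. Throughout, $L:=|\log\alpha|$. The relations $x\succ y$, $x\prec y$ and $x\sim y$ mean $\liminf x/y\ge1$, $\limsup x/y\le1$ and $x/y\to1$.

In the test of Fellouris and Tartakovsky [1], sensor $k$ reports a statistic $\hat Z^k$, adapted to its own observations, such that
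$$\hat Z_t^k\le M_t^k. \tag{1}$$
The fusion center raises an alarm once $\sum_k\hat Z_t^k\ge B_\alpha$, where $B_\alpha$ is the upper $\alpha$-quantile of a sum of $K$ independent standard exponential variables. We call this the *Erlang rule*. For fixed $K$ it is first-order optimal for every $\mathcal A$ if, in addition,
$$\hat Z_t^k\ge\max\{Z_t^k-\Delta,0\} \tag{2}$$
for a constant $\Delta\ge0$. Its false alarm bound uses only (1), independence, and
$$\mathsf P_0(M_\infty^k\ge x)\le e^{-x}. \tag{3}$$
The bound therefore survives unknown sampling speeds, delayed or lost messages, and sensors that show only their most favorable data. We turn this property into a definition.

A *fusion rule* is a stopping time $\Phi$ on the space of $K$ real sequences. It is *safe at level $\alpha$* if $\mathsf P(\Phi(R^1,\dots,R^K)<\infty)\le\alpha$ for all independent processes $R^1,\dots,R^K$ such that
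$$\mathsf P\Bigl(\sup_tR_t^k\ge x\Bigr)\le\mathsf P_0(M_\infty^k\ge x),\qquad x>0,\quad 1\le k\le K. \tag{4}$$
Let $\mathcal S_\alpha$ be the class of alarm times $T=\Phi(\hat Z^1,\dots,\hat Z^K)$ with $\Phi$ safe at level $\alpha$ and with arbitrary local statistics obeying (1). A safe rule may depend on the model and on the entire history of the reports, and it need not be monotone. Two families of examples show the scope of the definition.

- Let $g$ be coordinatewise nondecreasing and consider $\inf\{t:g(R^1_t,\dots,R^K_t)\ge B\}$. This rule is safe exactly when it has level $\alpha$ in the ordinary sense when fed with the running maxima. Indeed, both properties amount to $\mathsf P_0(g(M^1_\infty,\dots,M^K_\infty)\ge B)\le\alpha$.
- By (3), every valid method for combining independent always-valid p-values [2] gives a safe rule, on applying it to $\min\{1,e^{-R^k_t}\}$. The Erlang rule corresponds to Fisher's method.

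Our question is: *what is the smallest delay in $\mathcal S_\alpha$, and how much larger is it than the delay of an unrestricted test?*

We study only the alarm time. Any $T\in\mathcal S_\alpha$ can be paired with the rule of [1] that accepts the null once $\max_kZ_t^k\le\log\beta$. The resulting test has error probabilities at most $\alpha$ and $\beta$, and it stops no later than either component.

### B. Main contributions

Our first result is that, for fixed $K$ and every $\mathcal A$, as $\alpha\to0$,
$$\inf_{T\in\mathcal S_\alpha}\mathsf E_1^{\mathcal A}[T]=\frac{z_{\mathcal A}}{I_1^{\mathcal A}}+O(1),\qquad z_{\mathcal A}:=L+\frac{|\mathcal A|-1}{2}\log L. \tag{5}$$
The corresponding coefficient of $\log L$ is $K-1$ for the Erlang rule and $0$ for the best unrestricted test. One rule attains (5) for all subsets. To define it, set
$$G_{\mathcal B}(x):=\sum_{k\in\mathcal B}\Bigl(x_k-\frac{|x_k-LI_1^k/I_1^{\mathcal B}|}{\sqrt L}\Bigr),\qquad \hat{\mathcal A}_t:=\{k:\hat Z_t^k\ge\sqrt L\},$$
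$$T^\dagger:=\inf\bigl\{t:\hat{\mathcal A}_t\ne\emptyset,\ \ G_{\hat{\mathcal A}_t}(\hat Z^1_t,\dots,\hat Z^K_t)\ge z_{\hat{\mathcal A}_t}+K\log3\bigr\}. \tag{6}$$

Our second result concerns any number of identical sensors, at least $s$ of which are affected. The criterion is $\mathcal J_s[T]:=\max_{|\mathcal A|\ge s}\mathsf E_1^{\mathcal A}[T]$. Write $\mathsf P_1$ for the law of one affected sensor, $I:=\mathsf E_1[Y_1]$ and $\psi(\lambda):=\log\mathsf E_1[e^{\lambda Y_1}]$. Define
$$\theta(x,u):=\sup_{\lambda>0}\frac{(\lambda x-u)^+}{\psi(\lambda)},\qquad b(u):=\log\frac Ks+u+\frac Ls\,e^u,$$
$$\tau:=\min_{0\le u\le\log s}\theta(b(u),u),\qquad b_0:=b(0). \tag{7}$$
Roughly, $\theta(x,u)$ is the time at which a fraction $e^{-u}$ of the affected sensors has reached level $x$. We show that
$$\inf_{T\in\mathcal S_\alpha}\mathcal J_s[T]\sim\tau \tag{8}$$
along every sequence $(K,s,\alpha)$ with $\alpha\to0$ and $b_0\to\infty$. The latter condition is equivalent to $\tau\to\infty$. With $\hat Z_t^{(j)}$ denoting the $j$th largest report, the optimum is attained by
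$$T^\circ:=\inf\{t:\hat Z_t^{(j)}\ge a_j\text{ for some }j\},\qquad a_j:=\log\frac Kj+\frac Lj+2. \tag{9}$$
This fusion rule uses neither $s$ nor the densities. Its delay is $\prec b_0/I$, whereas that of the Erlang rule is at least a constant times $K/s$. Moreover, $T^\circ$ is first-order optimal among *all* centralized tests if and only if $\log^+(s/L)=o(b_0)$.

For a Gaussian mean shift with $s=K^{1-\zeta+o(1)}$, $0<\zeta<1$, and $L=K^{o(1)}$, formula (7) gives
$$\frac{I\tau}{\log K}\to\begin{cases}\zeta/2,&\zeta\le2/3,\\ \bigl(\sqrt{2-\zeta}-\sqrt{1-\zeta}\bigr)^2,&\zeta\ge2/3.\end{cases} \tag{10}$$
This is strictly above the classical boundary of Ingster [3] and Donoho and Jin [4], which is $(\zeta-\frac12)^+$ for $\zeta\le\frac34$ and $(1-\sqrt{1-\zeta})^2$ otherwise.

The closest earlier optimality results assume synchronized data. For fixed $K$, generalized and mixture likelihood ratio tests have bounded excess delay [5], and they can be computed efficiently [6]. For change detection, Fellouris and Sokolov [7] prove similar second-order results and contrast them with the first-order optimality of Mei's sum of local CUSUM statistics [8]. For large $K$, sequential versions of the classical boundary are due to Chan [9] and to Pérez-Ortiz and Castro [10].

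The validity of monotone rules applied to running maxima is known; see [1], [11] and [12]. Dubey and Huo [12] note that such a bound holds under any sampling schedule, and find it too conservative for their designs. We know of no earlier lower bound that measures the cost of this validity. Rule (9) is a conservative form of the order-statistic tests of Berk and Jones [13] and Simes [14], and we claim no novelty for its form. The random affected subset in our large-network lower bound is the standard device of [3]. The new ingredients are the least favorable laws satisfying (4), the rule (6), and the formulas (5) and (8).

Section II proves these results, Section III treats one-bit messages, and Section IV describes what remains open.

## II. Main results

The letters $c,C$ denote positive constants that may change from line to line. Besides Wald's identities, we use three classical facts about a random walk $S_n$ with i.i.d. steps.

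- *Lorden's inequality* [15]. If $\mathsf E[S_1]>0$, the expected overshoot at the first passage of any positive level is at most $\mathsf E[S_1^2]/\mathsf E[S_1]$.
- *The Kolmogorov–Rogozin inequality* [16]. If $S_1$ is nondegenerate, then $\sup_x\mathsf P(x\le S_n<x+1)\le C/\sqrt n$.
- *The Cramér–Chernoff theorem* (see [17]). For every real $a$, the sequence $n^{-1}\log\mathsf P(S_n\ge na)$ converges to its supremum over $n$, which equals $-\sup_{\lambda\ge0}(\lambda a-\log\mathsf E[e^{\lambda S_1}])$.

For a single sensor we drop the index $k$. The function $\psi$ is strictly convex on $[-1,0]$ and vanishes at both ends. Hence $\psi(-1/2)<0$ and
$$\mathsf P_1(Z_n\le x)\le e^{x/2-cn},\qquad x\in\mathbb R. \tag{11}$$

Both lower bounds for $\mathcal S_\alpha$ start from the following consequence of safety.

**Lemma 2.1.** *Let $T\in\mathcal S_\alpha$ and $t\ge1$. For each $k$, let $\mathsf Q^k\ll\mathsf P_0$ be a measure of total mass at most one on the first $t$ observations of sensor $k$, such that*
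$$\mathsf Q^k(M_t^k\ge x)\le\mathsf P_0(M_\infty^k\ge x),\qquad x>0.$$
*Then $(\mathsf Q^1\otimes\dots\otimes\mathsf Q^K)(T\le t)\le\alpha$.*

*Proof.* Independently for each $k$, draw observations from $\mathsf Q^k$ and let $R^k:=(\hat Z_1^k,\dots,\hat Z_t^k,0,0,\dots)$. With the missing mass, let $R^k:=0$. By (1), these processes satisfy (4). The probability that $\Phi(R)\le t$ is at least the quantity in the statement. ∎

**Lemma 2.2.** *For each sensor and each $\gamma>0$ there are positive constants $c,c_\gamma,C$ such that, for all integers $t\ge0$ and all $x>0$,*
$$\mathsf P_0(M_t<x\le M_\infty)\ge c\,e^{-x}\,\mathsf P_1(M_t<x), \tag{12}$$
$$\mathsf P_0(M_t<x\le M_\infty)\ge c_\gamma\,e^{-\max\{x,(1+\gamma)It\}}, \tag{13}$$
*and, for all $t\ge1$ and $x\ge0$,*
$$\mathsf E_1[e^{-M_t};M_t\ge x]\le Ce^{-x}/\sqrt t. \tag{14}$$

*Proof.* Let $\sigma$ be the first time $Z$ reaches $x$. The left side of (12) equals $e^{-x}\mathsf E_1[e^{-(Z_\sigma-x)};\sigma>t]$. Conditioning on the first $t$ observations and applying the inequalities of Jensen and Lorden gives (12).

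For (13), we use the classical cyclic shift argument. If $Z_n\le0$, rotating the increments to start just after a maximum of the walk makes all partial sums nonpositive. Thus $\mathsf P_1(M_n=0)\ge\mathsf P_1(Z_n\le0)/n>0$. The exponential rate of $\mathsf P_1(Z_n\le0)$ is $\min_{\lambda\le0}\psi(\lambda)$. This minimum is attained at some $\lambda\in(-1,0)$, where $\psi(\lambda)\ge\lambda I>-I$. Therefore
$$\mathsf P_1(M_n=0)\ge ce^{-In},\qquad n\ge0.$$
Put $m:=\min\{t,\lfloor x/((1+\gamma)I)\rfloor\}$. Then
$$\mathsf P_1(M_m<x)\ge\mathsf P_1\bigl(Z_n<(1+\gamma)In\text{ for all }n\ge1\bigr)>0,$$
and $I(t-m)\le I+((1+\gamma)It-x)^+$. Since $\mathsf P_1(M_t<x)\ge\mathsf P_1(M_{t-m}=0)\,\mathsf P_1(M_m<x)$, inequality (13) follows from (12).

For (14), put $m:=\lceil t/2\rceil$ and $M':=\max_{m\le n\le t}Z_n$. This is $Z_m$ plus an independent variable, so it lies in any unit interval with probability at most $C/\sqrt t$. If $M_t\ne M'$, then $Z_t-Z_n<0$ for some $n\le t/2$, which has probability at most $Ce^{-ct}$ by (11). Hence $M_t$ also lies in any unit interval with probability at most $C/\sqrt t$. Summing over the intervals $[x+i,x+i+1)$, $i\ge0$, gives (14). ∎

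### A. A fixed network

In this subsection $K$, $\mathcal A$ and the densities are fixed, and constants may depend on them. We abbreviate
$$\mathsf P:=\mathsf P_1^{\mathcal A},\quad d:=|\mathcal A|,\quad I:=I_1^{\mathcal A},\quad z:=z_{\mathcal A},\quad t^*:=z/I,$$
and set $Z_t:=\sum_{k\in\mathcal A}Z_t^k$ and $\bar M_t:=\sum_{k\in\mathcal A}M_t^k$.

Let $\sigma:=\inf\{t:Z_t\ge z\}$. Wald's first identity and Lorden's inequality give $\mathsf E[\sigma]=t^*+O(1)$. Wald's second identity, together with $I|\sigma-t^*|\le|Z_\sigma-I\sigma|+Z_\sigma-z$, then gives
$$\mathsf E|Z_\sigma^k-I_1^k\sigma|=O(\sqrt L)\quad(k\in\mathcal A),\qquad\mathsf E|\sigma-t^*|=O(\sqrt L). \tag{15}$$

We begin with the lower bound in (5).

**Theorem 2.1.** *As $\alpha\to0$, $\ \inf_{T\in\mathcal S_\alpha}\mathsf E_1^{\mathcal A}[T]\ge z_{\mathcal A}/I_1^{\mathcal A}-O(1)$.*

*Proof.* Introduce the boundary $z_t:=z-|t-t^*|/\sqrt L$. For any $T\in\mathcal S_\alpha$,
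$$\mathsf P(T>t)\ge\mathsf P(Z_t<z_t)-\mathsf P(Z_t<z_t\le\bar M_t)-\mathsf P(T\le t,\ \bar M_t<z_t). \tag{16}$$
We sum the three terms over $t\ge1$, starting with the last.

*Step 1.* Take $\mathsf Q^k:=\mathsf P_0$ for $k\notin\mathcal A$, and
$$d\mathsf Q^k:=c_0\sqrt t\,e^{-M_t^k}\,d\mathsf P_1^{\{k\}},\qquad k\in\mathcal A,$$
each restricted to the first $t$ observations of sensor $k$. By (14), and by (12) with $t=0$, these measures satisfy the conditions of Lemma 2.1 for a small $c_0$ that does not depend on $t$. Consequently,
$$\mathsf E[e^{-\bar M_t};T\le t]\le C\alpha\,t^{-d/2},$$
and so
$$\mathsf P(T\le t,\ \bar M_t<z_t)\le C\,L^{(d-1)/2}\,t^{-d/2}\,e^{-|t-t^*|/\sqrt L}.$$
The sum over $t\ge t^*/2$ is $O(L^{-1/2})\,O(\sqrt L)=O(1)$. The sum over $t<t^*/2$ is $O(L^{(d+1)/2}e^{-c\sqrt L})=o(1)$.

*Step 2.* If $Z_t<z_t\le\bar M_t$, there are $k\in\mathcal A$ and $1\le i\le t$ such that
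$$0<z_t-Z_t\le d\,(Z_{t-i}^k-Z_t^k).$$
Write $t=n+i$, and let tildes denote an independent copy of all the walks. This event has the same probability as
$$0<z_{n+i}-Z_n-\tilde Z_i\le-d\tilde Z_i^k .$$
Fix $k$ and $i$, and condition on the copy. The event is empty unless $\tilde Z_i^k<0$. In that case, the sum of its probabilities over $n\ge0$ is the expected number of visits of $Z_n-z_{n+i}$ to an interval of length $h:=d|\tilde Z_i^k|$.

For large $L$, the boundary moves by at most $I/2$ per step. The strong Markov property at the first visit bounds the expected number of visits by
$$\sum_{m\ge0}\mathsf P(Z_m\le h+mI/2)\le C(1+h).$$
The last inequality holds because $\mathsf P(Z_m\le3mI/4)\le e^{-cm}$, as $\mathsf E[e^{-Z_1}]=1$. By (11),
$$\sum_{t\ge1}\mathsf P(Z_t<z_t\le\bar M_t)\le C\sum_{k\in\mathcal A}\sum_{i\ge1}\mathsf E[1+|Z_i^k|;\,Z_i^k<0]=O(1).$$

*Step 3.* Let $\nu:=\inf\{t\ge1:Z_t\ge z_t\}$. Then $\nu\le\sigma$ and $\sum_{t\ge1}\mathsf P(Z_t<z_t)\ge\mathsf E[\nu]-1$. Wald's identity gives
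$$I\,\mathsf E[\nu-t^*]\ge-\mathsf E|\nu-t^*|/\sqrt L.$$
Since $|\nu-t^*|\le2(\sigma-t^*)^+-(\nu-t^*)$, it follows from (15) that
$$(I-L^{-1/2})\,\mathsf E[\nu-t^*]\ge-2\,\mathsf E|\sigma-t^*|/\sqrt L\ge-C.$$

Summing (16) now yields $\mathsf E[T]\ge t^*-O(1)$, uniformly in $T$. ∎

Next we show that rule (6) is safe and attains this bound.

**Theorem 2.2.** *(i) If (1) holds and $L\ge1$, then $T^\dagger\in\mathcal S_\alpha$.*

*(ii) If (2) also holds with fixed $\Delta$, then $\mathsf E_1^{\mathcal A}[T^\dagger]\le z_{\mathcal A}/I_1^{\mathcal A}+O(1)$ for every $\mathcal A$.*

*Proof.* (i) Each $G_{\mathcal B}$ is coordinatewise nondecreasing. Let $\xi$ be a vector of independent standard exponential variables. By (3) and (4), the alarm probability is at most
$$\sum_{\mathcal B\ne\emptyset}\Pr\bigl(G_{\mathcal B}(\xi)\ge z_{\mathcal B}+K\log3\bigr).$$
Choose one $k_0\in\mathcal B$, discard its penalty term, and condition on the other coordinates. This gives
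$$\Pr(G_{\mathcal B}(\xi)\ge y)\le e^{-y}\prod_{k\in\mathcal B\setminus\{k_0\}}\int_0^\infty e^{-|x-LI_1^k/I_1^{\mathcal B}|/\sqrt L}\,dx\le e^{-y}(2\sqrt L)^{|\mathcal B|-1}.$$
The alarm probability is therefore at most $\alpha\,3^{-K}\sum_{\mathcal B}2^{|\mathcal B|-1}\le\alpha$.

(ii) Let $\rho$ be the first $t\ge\sigma$ such that
$$G_{\mathcal A}(Z_t^1,\dots,Z_t^K)\ge z+K\log3+2K\Delta.$$
At time $\sigma$ the left side is at least $z-\Pi$, where
$$\Pi:=L^{-1/2}\sum_{k\in\mathcal A}|Z_\sigma^k-LI_1^k/I|,$$
and $\mathsf E[\Pi]=O(1)$ by (15). Its later increments are at least $\sum_{k\in\mathcal A}(Y_t^k-|Y_t^k|/\sqrt L)$. For large $L$, these i.i.d. variables have mean at least $I/2$ and bounded second moment. Wald's identity and Lorden's inequality give $\mathsf E[\rho-\sigma]=O(1)$, so $\mathsf E[\rho]=t^*+O(1)$.

The function $G_{\mathcal A}$ is nondecreasing and $2$-Lipschitz in each coordinate. By (2), $T^\dagger\le\rho$ on $\{\hat{\mathcal A}_\rho=\mathcal A\}$. If $\hat{\mathcal A}_\rho\ne\mathcal A$, one of the following events occurs:

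- $M_\infty^k\ge\sqrt L$ for some $k\notin\mathcal A$, which has probability at most $Ke^{-\sqrt L}$;
- $\sigma\le t^*/2$, which has probability $O(1/L)$ by Kolmogorov's inequality;
- $Z_t^k<\sqrt L+\Delta$ for some $k\in\mathcal A$ and $t>t^*/2$, which has probability $O(e^{-cL})$ by (11).

To bound $T^\dagger$ on this exceptional event, note that $G_{\mathcal B}(x)\ge\frac12\sum_{k\in\mathcal B}x_k-\sqrt L$ for $x\ge0$ and $L\ge4$. Fix $k\in\mathcal A$. For large $L$ it follows that
$$T^\dagger\le\sigma':=\inf\{t:Z_t^k\ge3L\}.$$
By (11), $\mathsf E[(\sigma'-CL)^+]=O(1)$ for a sufficiently large $C$. Hence
$$\mathsf E[T^\dagger]\le\mathsf E[\rho]+CL\,\mathsf P(\hat{\mathcal A}_\rho\ne\mathcal A)+O(1)=t^*+O(1).\qquad∎$$

### B. Networks of arbitrary size

From now on all sensors have the same fixed densities, and we assume that
$$\psi(\lambda_0)<\infty\quad\text{for some }\lambda_0>1.$$
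Limits are taken along an arbitrary sequence $(K,s,\alpha)$ with $1\le s\le K$, $\alpha\to0$ and $b_0\to\infty$. Constants do not depend on $(K,s,\alpha)$. We put $\ell:=\log(K/s)$, so that $b_0=\ell+L/s$.

We first record some properties of $\theta$. With $\psi^*(a):=\sup_{\lambda\ge0}(\lambda a-\psi(\lambda))$, the definition gives
$$\theta(x,u)\le t\iff t\,\psi^*(x/t)\le u\qquad(t>0,\ x,u\ge0). \tag{17}$$
The function $\theta$ is nondecreasing in $x$ and nonincreasing in $u$. For $x>0$ it equals $x\,\phi(u/x)$, where $\phi:=\theta(1,\cdot)$.

The function $\phi$ is convex, nonincreasing and lower semicontinuous, with $\phi(0)=1/I$. It is therefore continuous on $[0,\infty)$. Also $\phi(1)\ge(\lambda_0-1)/\psi(\lambda_0)>0$. By compactness, for each $\delta\in(0,1)$ there is $\gamma\in(0,\delta/2)$ such that
$$\theta\bigl((1-\gamma)x,\,u+\gamma x\bigr)>(1-\delta)\,\theta(x,u)\qquad(x>0,\ 0\le u\le x). \tag{18}$$
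Finally, choosing $\lambda=1$ in the supremum, or $u=0$ in the minimum, shows that
$$b_0/\psi(1)\le\tau\le b_0/I. \tag{19}$$

The idea of the lower bound is that, at time $t$, the maxima of the unaffected sensors have not yet reached their final values. This leaves room in (4), measured by (13), in which the affected sensors can be hidden.

**Theorem 2.3.** $\ \inf_{T\in\mathcal S_\alpha}\mathcal J_s[T]\succ\tau$.

*Proof.* Fix $\delta\in(0,1)$, take $\gamma$ as in (18), and let $t:=\lfloor(1-\delta)\tau\rfloor$. By (19), $t\to\infty$ and
$$v:=(1+\gamma)It\le(1-\gamma)b_0.$$
For one sensor, define
$$\bar F(x):=\mathsf P_1(M_t\ge x),\qquad W:=-\log\bar F(M_t).$$
Then $\mathsf P_1(W\ge w)\le e^{-w}$. Doob's inequality gives $\bar F(x)\le e^{-t\psi^*(x/t)}$, so by (17),
$$\theta(M_t,W)\le t. \tag{20}$$

*Step 1: a least favorable law.* Let $\pi:=s/K=e^{-\ell}$ and $C_1:=-\log(\gamma c_\gamma)$, and set
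$$g:=\bigl(\max\{M_t,v\}-\ell-(1-\gamma)W+C_1\bigr)^+.$$
Since $\mathsf E_1[e^{(1-\gamma)W}]\le1/\gamma$, inequality (13) gives, for every $x>0$,
$$\pi\,\mathsf E_1[e^{-g};M_t\ge x]\le c_\gamma e^{-\max\{x,v\}}\le\mathsf P_0(M_t<x\le M_\infty).$$
Hence the measure $d\mathsf Q:=(1-\pi)\,d\mathsf P_0+\pi e^{-g}\,d\mathsf P_1$ satisfies the conditions of Lemma 2.1. Use it at every sensor and expand the product. With $w_{\mathcal A}:=\pi^{|\mathcal A|}(1-\pi)^{K-|\mathcal A|}$, every $T\in\mathcal S_\alpha$ satisfies
$$\sum_{\mathcal A\neq\emptyset}w_{\mathcal A}\,\mathsf E_1^{\mathcal A}\Bigl[e^{-\sum_{k\in\mathcal A}g^k};\,T\le t\Bigr]\le\alpha. \tag{21}$$

*Step 2: a bound on $g$.* Let $U:=(W-\gamma b_0)^+/(1+\gamma)$, and suppose that $U\le\log s$. Since $b(U)\ge b_0+U$, we have $W\le U+\gamma b(U)$. If $M_t\ge(1-\gamma)b(U)$, then (18) would give
$$\theta(M_t,W)>(1-\delta)\,\theta(b(U),U)\ge(1-\delta)\tau\ge t,$$
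contrary to (20). Therefore $\max\{M_t,v\}\le(1-\gamma)b(U)$. Also $U\le W$, and eventually $C_1\le\gamma b_0/2$. It follows that
$$g\le\Bigl((1-\gamma)\frac Ls e^U-\gamma\ell+C_1\Bigr)^+\le\Bigl(1-\frac\gamma2\Bigr)\frac Ls\,e^U\qquad\text{on }\{U\le\log s\}. \tag{22}$$

*Step 3: summing over the affected sensors.* For $u\ge0$ we have $\mathsf P_1(U>u)\le e^{-\gamma b_0-(1+\gamma)u}$. In particular,
$$\mathsf P_1(U>\log s)\le e^{-\gamma b_0}/s,\qquad\mathsf E_1[e^U-1]\le e^{-\gamma b_0}/\gamma.$$
Let $\mathcal Q:=\{\mathcal A:s\le|\mathcal A|\le(1+\gamma/4)s\}$. By the union bound and Markov's inequality, uniformly over $\mathcal A\in\mathcal Q$, with $\mathsf P_1^{\mathcal A}$-probability $1-o(1)$ we have
$$\max_{k\in\mathcal A}U^k\le\log s\qquad\text{and}\qquad\sum_{k\in\mathcal A}(e^{U^k}-1)\le\gamma s/4.$$
On this event, (22) gives $\sum_{k\in\mathcal A}g^k\le(1-\gamma^2/4)L$. Thus (21) implies
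$$\sum_{\mathcal A\in\mathcal Q}w_{\mathcal A}\,\mathsf P_1^{\mathcal A}(T\le t)\le\alpha^{\gamma^2/4}+o(1)=o(1). \tag{23}$$

*Step 4: conclusion.* The total weight of $\mathcal Q$ is bounded away from zero. Indeed, a binomial variable with parameters $(K,s/K)$ has mean and median $s$, and variance at most $s$. For $s\ge64/\gamma^2$, Chebyshev's inequality shows that the weight is at least $\frac12-\frac14$. For smaller $s$, the sets of size $s$ alone have weight $\binom Ks\pi^s(1-\pi)^{K-s}\ge e^{-s}$.

By (23), some $\mathcal A\in\mathcal Q$ has $\mathsf P_1^{\mathcal A}(T\le t)=o(1)$, with a bound uniform in $T$. Hence $\mathcal J_s[T]\ge(1-o(1))\,t$. Letting $\delta\to0$ completes the proof. ∎

For the upper bound we use a condition weaker than (2), which will also cover one-bit messages. Let $Z_t^{k,D}:=\sum_{n\le t}\min\{Y_n^k,D\}$. We require that, for every fixed $D>0$ and $\epsilon\in(0,1)$, eventually along the sequence,
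$$\hat Z_t^k\ge(1-\epsilon)Z_t^{k,D}-\epsilon b_0\qquad\text{for all }k,t. \tag{24}$$
Condition (2) with $\Delta=o(b_0)$ implies (24).

**Theorem 2.4.** *(i) If (1) holds, then $T^\circ\in\mathcal S_\alpha$.*

*(ii) If (24) holds, then $\mathcal J_s[T^\circ]\prec\tau$.*

*Proof.* (i) By (3), (4) and independence, the alarm probability is at most
$$\sum_{j=1}^K\binom Kj e^{-ja_j}\le\sum_{j=1}^K\Bigl(\frac{eK}j\Bigr)^je^{-ja_j}=\alpha\sum_{j=1}^Ke^{-j}<\alpha.$$

(ii) Let $u$ attain the minimum in (7), and put $x:=b(u)\ge b_0$. It suffices to consider subsequences along which $u/x\to y\in[0,1]$. Then $\tau\sim x\phi(y)$. Fix $r>\phi(y)$ and let $t:=\lceil rx\rceil$. We use only $s$ of the affected sensors, so all bounds are uniform over $|\mathcal A|\ge s$.

For constants $\epsilon\in(0,1/6)$ and $D$ chosen below, set
$$j:=\lceil(1-\epsilon)se^{-u}\rceil,\qquad p:=\mathsf P_1\bigl(Z_t^D\ge(1+6\epsilon)x\bigr).$$
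Eventually $a_j\le x/(1-\epsilon)+3\le(1+3\epsilon)x$. By (24), a sensor with $Z_t^D\ge(1+6\epsilon)x$ reports at least $(1+3\epsilon)x$. Therefore
$$\mathsf P_1^{\mathcal A}(T^\circ>t)\le\Pr\bigl(\mathrm{Bin}(s,p)<(1-\epsilon)se^{-u}\bigr). \tag{25}$$

Suppose first that $y=0$. Then $rI>1$, and we can choose $\epsilon,D$ with $r\,\mathsf E_1[\min\{Y_1,D\}]>1+6\epsilon$. The law of large numbers gives $p\to1$. By Markov's inequality, the right side of (25) is at most $(1-p)/\epsilon\to0$.

Suppose next that $y>0$. By continuity, choose $\epsilon<y$ with $\theta(1+6\epsilon,y-\epsilon)\le r$. By (17), $a:=(1+6\epsilon)/r$ satisfies $r\psi^*(a)\le y-\epsilon$. For each $n$, $\mathsf P_1(Z_n^D\ge na)$ increases to $\mathsf P_1(Z_n\ge na)$ as $D\to\infty$. Since the limit in the Cramér–Chernoff theorem is a supremum over $n$, we can fix $D$ so that
$$\lim_n n^{-1}\log\mathsf P_1(Z_n^D\ge na)\ge-(y-\epsilon/2)/r.$$
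Then $pe^u\ge e^{\epsilon x/2-o(x)}\to\infty$. As $se^{-u}\ge1$, the mean $sp$ tends to infinity and is of larger order than $se^{-u}$. By Chebyshev's inequality, the right side of (25) again tends to zero.

It remains to control the tail of $T^\circ$. Fix $D'$ with $\mathsf E_1[\min\{Y_1,D'\}]>0$. Eventually $a_{\lceil s/2\rceil}\le3b_0$. If $T^\circ>n$, more than half of the $s$ sensors report less than $3b_0$ at time $n$. By (24) with $\epsilon=1/2$, each of these has $Z_n^{D'}<7b_0$. Markov's inequality and a Chernoff bound, available because $\mathsf E_1[e^{-Y_1}]=1$, give
$$\mathsf P_1^{\mathcal A}(T^\circ>n)\le2\,\mathsf P_1(Z_n^{D'}<7b_0)\le2e^{-cn},\qquad n\ge Cb_0. \tag{26}$$
Consequently,
$$\mathsf E_1^{\mathcal A}[T^\circ]\le t+Cb_0\,\mathsf P_1^{\mathcal A}(T^\circ>t)+O(1)=(r+o(1))\,x.$$
Letting $r\downarrow\phi(y)$ completes the proof. ∎

Theorems 2.3 and 2.4 prove (8). We now determine when safety has a first-order cost. Let $\mathcal J_s^*$ be the infimum of $\mathcal J_s[T]$ over all stopping times of the full, synchronized data with $\mathsf P_0(T<\infty)\le\alpha$.

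**Theorem 2.5.** *We have $\mathcal J_s^*\sim\tau$ if and only if $\log^+(s/L)=o(b_0)$. In that case $\tau\sim b_0/I$.*

*Proof. Sufficiency.* We already know that $\mathcal J_s^*\prec\tau\le b_0/I$. Fix $\gamma\in(0,1/3)$ and put $t:=\lfloor(1-3\gamma)b_0/I\rfloor$. Take $\pi$, $w_{\mathcal A}$ and $\mathcal Q$ as in Theorem 2.3, and let
$$\Lambda:=\prod_{k=1}^K(1-\pi+\pi e^{Z_t^k}).$$
This is the likelihood ratio of the mixture with weights $w_{\mathcal A}$. Every $T$ of level $\alpha$ therefore satisfies
$$\sum_{\mathcal A\in\mathcal Q}w_{\mathcal A}\,\mathsf P_1^{\mathcal A}\bigl(T\le t,\ \log\Lambda\le(1-\gamma/2)L\bigr)\le\alpha^{\gamma/2}.$$

Under $\mathsf P_1^{\mathcal A}$, the product of the factors with $k\notin\mathcal A$ has mean one. Its logarithm exceeds $\gamma L/8$ with probability at most $\alpha^{\gamma/8}$. For $k\in\mathcal A$, the inequality $(1-2\gamma)b_0-\ell\le(1-\gamma)L/s-\gamma b_0$ shows that the logarithm of the $k$th factor is at most
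$$\log(1+e^{Z_t^k-\ell})\le(1-\gamma)\frac Ls+e^{-\gamma b_0}+\bigl(Z_t^k-(1-2\gamma)b_0\bigr)^+.$$
The last two terms have expectation $O(e^{-cb_0})$ by a Chernoff bound, and $se^{-cb_0}=o(L)$ by hypothesis. Since $(1+\gamma/4)(1-\gamma)\le1-3\gamma/4$, we get $\log\Lambda\le(1-\gamma/2)L$ with probability $1-o(1)$, uniformly over $\mathcal Q$. Step 4 of Theorem 2.3 now gives $\mathcal J_s^*\succ t$. Let $\gamma\to0$.

*Necessity.* If the condition fails, pass to a subsequence along which $\log(s/L)\ge\kappa b_0$ for some $\kappa>0$. Take $u,x$ as in Theorem 2.4, and assume that $u/x\to y$.

We claim that $0<y<1$. Since $\psi^*(I+h)=O(h^2)$ as $h\downarrow0$, (17) gives $\theta(1+h,h)\le(1-h)/I$ for some small $h\in(0,\kappa)$. The point $hb_0$ is eventually admissible in (7), and $b(hb_0)\le(1+h)b_0+1$. Hence $\tau\prec(1-h)b_0/I$. This excludes $y=0$, which would give $\tau\sim x/I\ge b_0/I$. Also $x-u\ge b_0$ and $x\le\tau/\phi(1)\le Cb_0$, so $y<1$.

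Now $\theta(1-y,y)\le(1-y)\phi(y)<\phi(y)$. Choose $r$ strictly between $\theta(1-y,y)$ and $\phi(y)$, and set
$$t:=\lceil rx\rceil,\qquad x':=x-u+3,\qquad p:=\mathsf P_1(Z_t\ge x').$$
For small $\epsilon$ we have $\theta(1-y+\epsilon,y-\epsilon)\le r$. As before, the Cramér–Chernoff theorem gives $pe^u\to\infty$.

Raise an alarm at time $t$ if at least $j:=\lceil sp/2\rceil$ sensors have $Z_t^k\ge x'$. Since $sp\to\infty$, this happens with probability $1-o(1)$ when $|\mathcal A|\ge s$. Moreover, $\mathsf P_0(Z_t\ge x')\le pe^{-x'}$, and eventually $j\ge se^{-u}$. The false alarm probability is therefore at most
$$\bigl(eKpe^{-x'}/j\bigr)^j\le(2e^{-2})^j\exp(-jLe^u/s)\le\alpha/2.$$
Run $T^\circ$ in parallel, at level $\alpha/2$ and with $\hat Z^k=M^k$. By (26), the combined test has delay at most $(r+o(1))x$. Along this subsequence, $\limsup\mathcal J_s^*/\tau\le r/\phi(y)<1$. ∎

We close the section with four consequences.

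1. *The Erlang rule for fixed $K$.* Its alarm cannot precede the time at which $\bar M$ reaches $B_\alpha-\sum_{k\notin\mathcal A}M_\infty^k$. Step 2 of Theorem 2.1 also holds uniformly over constant boundaries. Conditioning on the unaffected sensors and using Wald's identity, the expected delay is at least $B_\alpha/I_1^{\mathcal A}-O(1)$. Under (2), Lorden's inequality gives the matching upper bound. Since $B_\alpha=L+(K-1)\log L+O(1)$, the rule is not second-order optimal in $\mathcal S_\alpha$ for any $\mathcal A$ when $K\ge2$.

2. *The Erlang rule for large $K$.* By (3) and $\mathsf P_0(M_\infty=0)>0$, we have $\mu:=\mathsf E_0[M_\infty]<1$. By the central limit theorem, $B_\alpha\ge K$ for all $K$ once $\alpha$ is small. If $|\mathcal A|=s$, Markov's inequality bounds the probability of an alarm by time $t$ by $\mu+st\,\mathsf E_1[Y_1^+]/K$. The delay is thus at least $cK/s$.

3. *A Rényi divergence replaces the Kullback–Leibler number.* Let $t_0:=\ell/\psi(1)$ and $u_0:=t_0(\psi'(1)-\psi(1))$. Then $t_0\psi^*((\ell+u_0)/t_0)=u_0$. If $\log(s/L)\ge u_0$, then $b(u_0)\le\ell+u_0+1$, and (17) and (19) give
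$$\tau\sim\frac{\log(K/s)}{\psi(1)}=\frac{\log(K/s)}{\log\int f_1^2/f_0}.$$

4. *The Gaussian boundary.* For a mean shift, $\psi(\lambda)=I\lambda(1+\lambda)$, so $I\theta(x,u)=(\sqrt{x+u}-\sqrt u)^2$. In the regime of (10), it follows that
$$\frac{I\tau}{\log K}\to\min_{0\le y\le1-\zeta}\bigl(\sqrt{\zeta+2y}-\sqrt y\bigr)^2.$$
The minimizer is $y=\min\{\zeta/2,1-\zeta\}$, which proves (10).

## III. The decentralized setup

The lower bounds of Section II allow real-valued reports at every step. Coarse reports suffice to attain them.

For a fixed network, take $\hat Z_t^k:=\Delta\lfloor M_t^k/\Delta\rfloor$ with any fixed $\Delta>0$. A sensor then transmits only the number of new multiples of $\Delta$ that it has reached. Conditions (1) and (2) hold, so $T^\dagger$ attains (5).

For large networks, the one-bit scheme of [1] can be used unchanged. Sensor $k$ sends a pulse whenever $Z^k$ has risen by at least $\Delta$ since its previous pulse, or since time zero for the first pulse. If $N_t^k$ is the number of pulses up to time $t$, the report is $\hat Z_t^k:=\Delta N_t^k$.

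**Theorem 3.1.** *In the setting of Section II-B, apply $T^\circ$ to these reports.*

*(i) We have $T^\circ\in\mathcal S_\alpha$. Under $\mathsf P_0$, the expected total number of pulses of each sensor is at most $1/(e^\Delta-1)$.*

*(ii) If $\Delta\to\infty$ and $\Delta=o(b_0)$, then $\mathcal J_s[T^\circ]\sim\tau$.*

*Proof.* (i) We have $\Delta N_t^k\le M_t^k$, so Theorem 2.4(i) applies. By (3), $\mathsf P_0(N_\infty^k\ge n)\le e^{-n\Delta}$. Summing over $n\ge1$ gives the second claim.

(ii) Split the observations into cycles ending at the pulses. In a completed cycle, the increments before the last sum to less than $\Delta$, and the last truncated increment is at most $D$. In the unfinished cycle, the increments sum to less than $\Delta$. Hence
$$Z_t^{k,D}\le(\Delta+D)N_t^k+\Delta.$$
For fixed $D$ and $\epsilon$, eventually $\Delta\ge(1-\epsilon)(\Delta+D)$ and $\Delta\le\epsilon b_0$. Thus (24) holds, and Theorems 2.3 and 2.4 give the result. ∎

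By Theorem 2.5, this one-bit test is first-order optimal among all centralized tests whenever $\log^+(s/L)=o(b_0)$. In particular, this holds when $s=O(|\log\alpha|)$, however fast $K$ grows.

## IV. Extensions

The false alarm bounds for $T^\dagger$ and $T^\circ$ use only (3) and the independence of the maxima. They therefore hold for non-i.i.d. observations, and for logarithms of arbitrary independent nonnegative supermartingales starting at one. Both alarm events are contained in increasing events of $(M_\infty^1,\dots,M_\infty^K)$ of probability at most $\alpha$. The bounds thus persist even if one adversary, who sees all the data, chooses every report subject to $R_t^k\le M_\infty^k$.

Three questions are not settled here. We have not identified the constant term in (5). We have not found the optimal delay when $b_0$ stays bounded, in which case a positive fraction of the sensors is affected. Finally, Theorem 2.3 uses that the affected and unaffected sensors are of the same type, since the former are hidden in the room left by the latter. The first-order delay in large networks with unequal sensors remains open.
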